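# Stable and Sparse Allocations for the Fractional Knapsack Problem with Many Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dantzig's rule for the fractional knapsack problem is sparse but discontinuous, whereas smoothed rules are continuous but dense. We determine how much stability a relative loss $\varepsilon$ can buy with $d$ budgets, that is, in an arbitrary packing linear program with bounded variables. A continuous deterministic rule must sometimes leave $(1-4\varepsilon)n$ of the $n$ items fractional. In contrast, we give a randomised rule that is always feasible, is always $(1-\varepsilon)$-optimal, and leaves at most $d$ items fractional. When an item worth a fraction $s$ of the optimum arrives or departs, the two runs can be coupled so that all other items keep exactly the same allocation, except with probability $\mathcal O(ds/\varepsilon)$. When one of its costs changes by a factor $e^{\pm\eta}$, this probability is $\mathcal O(ds\eta/\varepsilon^2)$. For $d\ge2$ and $\varepsilon$ below an absolute constant, both bounds are optimal among all feasible rules, sparse or not. We also give a deterministic rule that is globally Lipschitz in values, costs and capacities, in a value-weighted $\ell_1$ distance. Its modulus is $\mathcal O(\sqrt{d\min\{d,\log\kappa\}}/\varepsilon)$, where $\kappa\ge3$ bounds the total worth of the items divided by the optimum. This is optimal for $d\ge2$ and $\varepsilon\le c\sqrt{\min\{d,\log\kappa\}/d}$, with $c$ an absolute constant. In particular, for $d\ge 2$ and small $\varepsilon$, the best modulus over all instances is $\Theta(d/\varepsilon)$. No upper bound depends on $n$ or on the conditioning of the costs.

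## I. Motivation: Stability Versus Sparsity

An instance $I$ has $n$ items and $d$ budgets $C_1,\dots,C_d>0$. Item $i$ has a value $v_i>0$, a cost vector $w_i\in\mathbb R^d_{\ge0}$ and a capacity $u_i\in[0,1]$. We maximise $\sum_iv_iz_i$ subject to $0\le z_i\le u_i$ and $\sum_iw_iz_i\le C$.

We measure everything in units of value. Put $x_i=v_iz_i$ and $a_{il}=w_{il}/(v_iC_l)$, and call $m_i=v_iu_i$ the *stake* of item $i$. The problem becomes
$$
V^\star(I)=\max\Big\{\sum_ix_i:\ 0\le x_i\le m_i,\ \ \sum_ia_ix_i\le\mathbf 1\Big\}.\tag{1}
$$
An absent item has stake zero, and an item is *fractional* if $0<x_i<m_i$. With $M=\sum_im_i$, the ratio $M/V^\star$ is the *oversubscription*. It is at most $n$ when every item fits within the budgets on its own.

Throughout, $V^\star>0$ and $0<\varepsilon\le\frac12$. A rule, possibly randomised, has *loss $\varepsilon$* if on every instance its output is always feasible and has expected value at least $(1-\varepsilon)V^\star$.

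**Definition 1 (Two measures of stability).** For instances $I,I'$ on the same items, let $\eta_i\in[0,\infty]$ be the least number with $e^{-\eta_i}a_i\le a_i'\le e^{\eta_i}a_i$. With the convention $0\cdot\infty=0$, set
$$
\operatorname{dist}(I,I')=\sum_i\Big(|m_i-m_i'|+\min\{m_i,m_i'\}\,\eta_i\Big).
$$
A deterministic rule has *modulus* $L$ if $\|x(I)-x(I')\|_1\le L\operatorname{dist}(I,I')$.

If $I$ and $I'$ differ only in item $j$, the *disturbance* of a randomised rule is the total variation distance between the laws of $x_{-j}=(x_i)_{i\ne j}$ on the two instances. Equivalently, it is the least probability, over couplings of the two runs, that any other item's allocation changes at all.

A change of values alone has $\operatorname{dist}\le2\|v-v'\|_1$. The arrival of item $j$ has $\operatorname{dist}=m_j$.

**Lemma 2 (Prices and the optimal value).** For every $p\in\mathbb R^d_{\ge0}$,
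$$
V^\star\le\sum_lp_l+\sum_im_i\big(1-\langle p,a_i\rangle\big)^+.\tag{2}
$$
Moreover, $|V^\star(I)-V^\star(I')|\le\operatorname{dist}(I,I')$.

*Proof.* A feasible $x$ satisfies $\sum_ix_i\le\sum_lp_l+\sum_ix_i(1-\langle p,a_i\rangle)$, which gives (2). If $x$ is feasible for $I$, then $x_i'=e^{-\eta_i}\min\{x_i,m_i'\}$ is feasible for $I'$. Each difference $x_i-x_i'$ is at most the $i$-th term of $\operatorname{dist}(I,I')$. Exchanging $I$ and $I'$ completes the proof. ∎

For $d=1$, Dantzig's rule [2] solves (1) with at most one fractional item, but it has no finite modulus. Chakraborty [1] stabilises it by grouping similar items, so that only one group is fractional. That guarantee holds for a fixed grouping and for perturbations smaller than the margins between groups. No deterministic rule can make such a guarantee global.

**Proposition 3 (Continuity excludes sparsity).** Let $d=1$, $v=u=\mathbf 1$ and $C=3n/4$. If a deterministic rule with loss $\varepsilon$ is continuous in $w\in[1,2]^n$, then for some $w$ it leaves at least $(1-4\varepsilon)n$ items fractional.

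*Proof.* By Brouwer's theorem, $w\mapsto\mathbf 1+z(w)$ has a fixed point. There, write $z_i=\frac12+y_i$, so that $w_i=\frac32+y_i$. The budget constraint reads
$$
2\sum_iy_i+\sum_iy_i^2\le0.
$$
Thus $\sum_iy_i\le0$, so the allocation $(\frac12,\dots,\frac12)$ is feasible and $V^\star\ge n/2$. The loss bound gives $\sum_iy_i\ge-\varepsilon n/2$, and hence $\sum_iy_i^2\le\varepsilon n$. Every non-fractional item contributes $\frac14$ to this sum. ∎

We must therefore either randomise or give up sparsity. Section II defines one rule for each option. Section III proves their guarantees and the matching lower bounds.

## II. The Two Allocation Algorithms

Both rules fund an item when its price per unit of value, $\langle p,a_i\rangle$, is below a threshold near $1$. The first draws one random price vector $p$. The second averages over all price vectors.

### A. The sparse rule

**Definition 4 (Sparse rule).**

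1. Draw independent $\zeta_{i0},\dots,\zeta_{id}$ uniformly from $[0,\varepsilon/4]$ for every item. Inflate the costs to $\tilde a_{il}=a_{il}e^{\zeta_{i0}+\zeta_{il}}$.
2. Put $R=\varepsilon V^\star/(4d)$ and draw $\omega$ uniformly from $Q=[R,2R]^d$.
3. With $b(x)=\sum_i\tilde a_ix_i$, return the maximiser $x^{\rm sp}$ of
$$
\sum_ix_i+\sum_l\omega_l\ln\big(1-b_l(x)\big)\qquad\text{over }0\le x\le m,\ \ b(x)<\mathbf 1.\tag{3}
$$

One may view $\omega_l$ as the money of a fictitious buyer who wants only resource $l$. An arriving item will be absorbed by these buyers, leaving the prices and the other items untouched.

Call the inflated costs *generic* if, for every $p$, the vectors $\tilde a_i$ with $\langle p,\tilde a_i\rangle=1$ are linearly independent.

**Theorem 5 (Sparsity and loss).** The inflated costs are generic almost surely. For generic costs and any $\omega>0$, problem (3) has a unique maximiser, with at most $d$ fractional items. The allocation $x^{\rm sp}$ is feasible and has value at least $(1-\varepsilon)V^\star$.

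*Proof.* Condition on the $\zeta_{il}$ with $l\ge1$, and write $\tilde a_i=e^{\zeta_{i0}}\hat a_i$. For each linearly dependent subfamily, fix one nontrivial relation $\sum c_i\hat a_i=0$. If $\langle p,\tilde a_i\rangle=1$ throughout that subfamily, then $\sum c_ie^{-\zeta_{i0}}=0$. This event has probability zero, and there are finitely many subfamilies.

The objective (3) is concave and attains its maximum. A point $x$ of its domain is optimal if and only if the prices $p_l=\omega_l/(1-b_l(x))$ satisfy
$$
x_i=m_i\ \text{ if }\langle p,\tilde a_i\rangle<1,\qquad x_i=0\ \text{ if }\langle p,\tilde a_i\rangle>1.\tag{4}
$$
Strict concavity of the logarithm makes the optimal $b$, and hence $p$, unique. The items not fixed by (4) have linearly independent costs. There are thus at most $d$ of them, and $b$ determines their allocations.

Feasibility follows from $\tilde a_i\ge a_i$. The inflated instance has optimum at least $e^{-\varepsilon/2}V^\star$. Applying (2) to it and using (4),
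$$
\Big(1-\frac\varepsilon2\Big)V^\star\le\sum_lp_l+\sum_ix_i\big(1-\langle p,\tilde a_i\rangle\big)=\sum_ix_i+\sum_l\omega_l\le\sum_ix_i+\frac\varepsilon2V^\star.\qquad∎
$$

### B. The averaged rule

Fix $\kappa\in[1,\infty]$ and put
$$
h=\min\{d,\ln(2\kappa+1)\}\ge1,\qquad\theta=\varepsilon/2,\qquad\lambda=1+d/\theta.
$$
Let $\chi(t)$ equal $1$ on $[0,1]$, $\cos^2\frac{\pi(t-1)}{2\theta}$ on $[1,1+\theta]$, and $0$ afterwards. The function $\varphi=\chi^h$ is non-increasing and continuously differentiable. We have $|\chi'|\le\pi/\varepsilon$, and distinguishing $\chi\ge1/e$ from $\chi<1/e$ gives
$$
|\varphi'|\le\frac{\pi h}{\varepsilon}\min\big\{1,\ e\,(\varphi+e^{-h})\big\}.\tag{5}
$$

**Definition 6 (Averaged rule).** Write $t_i=\langle p,a_i\rangle$ and $\Psi(t)=\int_t^\infty\varphi$. Define
$$
D(p)=\sum_lp_l+\sum_im_i\Psi(t_i).
$$
Let $\mathbb E$ denote expectation over $p\in\mathbb R^d_{\ge0}$ with density proportional to $D(p)^{-\lambda}$. The rule returns the deterministic allocation
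$$
x_i^{\rm av}=m_i\,\mathbb E\,\varphi(t_i).
$$

Since $\Psi(t)\ge(1-t)^+$, inequality (2) gives $D\ge\max\{V^\star,\|p\|_1\}$. Hence $D^{-\lambda'}$ is integrable for every $\lambda'>d$. We write $W(p)=\sum_im_i\varphi(t_i)$ for the value demanded at prices $p$.

**Theorem 7 (Feasibility and loss).** The allocation $x^{\rm av}$ is feasible and has value at least $(1-\varepsilon)V^\star$. Furthermore,
$$
\mathbb EW\le V^\star,\qquad\mathbb ED\le\tfrac53V^\star,\qquad\mathbb E[DW]\le V^\star\,\mathbb ED.\tag{6}
$$

*Proof.* The gradient $\nabla D=\mathbf 1-\sum_im_i\varphi(t_i)a_i$ is bounded, and it equals the unspent budget at prices $p$. For $\lambda'>d$,
$$
\int_0^\infty D^{-\lambda'}\partial_lD\,dp_l=\frac{D^{1-\lambda'}\big|_{p_l=0}}{\lambda'-1}\ge0.
$$
Averaging the demands with weight $D^{-\lambda'}$ therefore gives a feasible allocation. The choice $\lambda'=\lambda$ proves feasibility and $\mathbb EW\le V^\star$. The choice $\lambda'=\lambda-1$ proves $\mathbb E[DW]/\mathbb ED\le V^\star$.

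Since $\lambda>d+1$, integration by parts gives
$$
\int p_lD^{-\lambda}\partial_lD\,dp=\frac1{\lambda-1}\int D^{1-\lambda}\,dp.
$$
Summing over $l$ yields $\mathbb E\langle p,\nabla D\rangle=\theta\,\mathbb ED$. Also $\Psi(t)\le(1+\theta-t)\varphi(t)$, so
$$
D-\langle p,\nabla D\rangle=\sum_im_i\big(\Psi(t_i)+t_i\varphi(t_i)\big)\le(1+\theta)W.
$$
Thus $(1-\theta)\mathbb ED\le(1+\theta)\mathbb EW$. Together with $D\ge V^\star$, this gives $\mathbb EW\ge(1-2\theta)V^\star$. Together with $\mathbb EW\le V^\star$ and $\theta\le\frac14$, it gives $\mathbb ED\le\frac53V^\star$. ∎

The funded fraction $x^{\rm av}_i/m_i$ is the same non-increasing function of $a_i$ for every item. By (5), two items whose vectors $a_i$ agree up to a factor $e^{\eta}$ receive fractions within $4h\eta/\varepsilon$ of each other. This is a continuous form of the principle in [1] that nearly identical items should not be ranked.

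### C. Algorithm and complexity

The sparse rule requires one linear program, for $V^\star$, and one concave maximisation. For $d=1$ it is a greedy scan in $\mathcal O(n\log n)$ time: fund the items in increasing order of $\tilde a_i$, and stop once the unspent budget is at most $\omega\tilde a_i$ for the current item $i$. The averaged rule requires $d$-dimensional integrals, and we claim no running time for it. Both rules are analysed as exact maps on real data.

## III. Theoretical Guarantees

We begin with the sparse rule. The main step shows that a change of stake can be undone by a small change of $\omega$ that almost preserves volume.

**Lemma 8 (Absorbing an item).** Fix generic costs and any $R>0$, and let $\omega$ be uniform on $Q=[R,2R]^d$. Let $x^0(\omega)$ and $x^1(\omega)$ solve (3) when item $j$ has stake $m_j\ge0$ and $m_j+\Delta$, respectively, where $\Delta>0$. Let $\bar x^1$ be $x^1$ with its $j$-th coordinate truncated at $m_j$. Then the laws of $x^0$ and $\bar x^1$ are within total variation distance $9\Delta/R$.

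*Proof.* Assume $\Delta<R$, since otherwise there is nothing to prove. Write $a=\tilde a_j$, and let $p(\omega)$ be the prices of $x^0(\omega)$.

*Step 1: logarithmic prices are Lipschitz.* Take $\omega,\omega'\in Q$, with prices $p,p'$ and usages $b,b'$. By (4), demand is non-increasing in price, so $\langle p-p',b-b'\rangle\le0$. Substituting $b_l=1-\omega_l/p_l$ gives
$$
\sum_l\omega_l'\,\frac{(p_l-p_l')^2}{p_lp_l'}\le\sum_l(\omega_l-\omega_l')\,\frac{p_l-p_l'}{p_l}.\tag{7}
$$
On $Q$ we have $p_l\ge R$ and $\sum_lp_l=\sum_l\omega_l+\langle p,b\rangle\le2dR+M$. Hence (7) shows that $p$ is Lipschitz, and so differentiable almost everywhere.

Let $K$ be the Jacobian matrix of $\omega\mapsto(\ln p_l)_l$. Letting $\omega'\to\omega$ in (7) gives $R\|K\xi\|_2^2\le\langle\xi,K\xi\rangle$ for all $\xi$. Therefore $\|K\|_{\rm op}\le1/R$ almost everywhere, and $\ln p$ is $(1/R)$-Lipschitz on $Q$ in the Euclidean norm.

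*Step 2: the compensating map.* Let $A=\{\omega\in Q:\langle p(\omega),a\rangle<1\}$ and define
$$
S(\omega)_l=\omega_l-\Delta\,a_l\,p_l(\omega)\,\mathbf 1_A(\omega).
$$
Suppose that $S(\omega)\in Q$. The allocation $x^0(\omega)+\Delta\mathbf 1_A(\omega)e_j$ leaves slack $S(\omega)_l/p_l(\omega)>0$ in budget $l$. Its prices for the weights $S(\omega)$ are thus again $p(\omega)$, and it satisfies (4) for the larger stake. By uniqueness it equals $x^1(S(\omega))$, so
$$
\bar x^1(S(\omega))=x^0(\omega).\tag{8}
$$
It also follows that $S(\omega)$ determines $p(\omega)$, and hence $\omega$. Thus $S$ is injective on $S^{-1}(Q)$.

*Step 3: volume.* Outside $A$, the map $S$ is the identity. On the relatively open set $A$ it is Lipschitz, with Jacobian matrix $\mathrm{Id}-J$, where $J=\operatorname{diag}(\Delta a_lp_l)K$. The trace norm of $J$ is at most $\Delta\langle p,a\rangle/R\le\Delta/R$. By Weyl's inequality, the same bound holds for the sum of the moduli of its eigenvalues. Hence
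$$
|\det(\mathrm{Id}-J)|\ge1-\Delta/R.
$$

*Step 4: escape from $Q$.* A point leaves $Q$ only if $S(\omega)_l<R$ for some $l$. Fix a segment of length $R$ that crosses $Q$ parallel to axis $l$, and any point $\omega'$ on it. By Step 1, every price varies by a factor of at most $e$ along the segment. If a point $\omega$ of the segment has $S(\omega)_l<R$, then $\omega\in A$, so
$$
\langle p(\omega'),a\rangle\le e\qquad\text{and}\qquad\omega_l-R<e\Delta a_lp_l(\omega').
$$
The proportion of such points on the segment is therefore at most
$$
\frac{e\Delta}R\,a_lp_l(\omega')\,\mathbf 1\{\langle p(\omega'),a\rangle\le e\}.
$$
Averaging over $\omega'\in Q$ and summing over $l$ gives $\Pr[S(\omega)\notin Q]\le e^2\Delta/R$.

For every Borel set $B$, the area formula and (8) now give
$$
\Pr[\bar x^1\in B]\ge\Big(1-\frac\Delta R\Big)\Pr\big[x^0\in B,\ S(\omega)\in Q\big]\ge\Pr[x^0\in B]-(1+e^2)\frac\Delta R.
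$$
Finally, $1+e^2<9$. ∎

**Theorem 9 (Stability of the sparse rule).** Let $I,I'$ differ only in item $j$, and put $V=\max\{V^\star(I),V^\star(I')\}$.

1. If only the stake changes, by an amount $\Delta$, the disturbance is at most
$$
\frac{37\,d}{\varepsilon}\cdot\frac\Delta V.
$$
Moreover, the runs can be coupled so that $\mathbb E\|x^{\rm sp}(I)-x^{\rm sp}(I')\|_1\le75\,d\Delta/\varepsilon$.
2. If the stake is unchanged, and either one entry of $a_j$ or the whole vector $a_j$ is multiplied by $e^{\pm\eta}$, the disturbance is at most
$$
\frac{289\,d}{\varepsilon^2}\cdot\frac{\eta\,m_j}V.
$$

*Proof.* For $R'\le R$, the uniform laws on $[R',2R']^d$ and $[R,2R]^d$ are within total variation distance $2d(R-R')/R$. By Lemma 2, we may therefore run both instances with $R=\varepsilon V/(4d)$, at an additional error of at most $2d\operatorname{dist}(I,I')/V$.

For part 1, use the same inflated costs in both runs. Lemma 8 bounds the total error by
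$$
\frac{36d\Delta}{\varepsilon V}+\frac{2d\Delta}V\le\frac{37d\Delta}{\varepsilon V}.
$$
Outside an event of this probability, the coupled allocations differ only in coordinate $j$, and by at most $\Delta$. On that event they differ by at most $2V$ in $\ell_1$. This proves both claims.

For part 2, let $\nu(\tilde a)$ be the law of $x_{-j}$ given $\tilde a_j=\tilde a$. Let $\nu_0$ be its law when item $j$ is absent. By Lemma 8, $\nu(\tilde a)$ is within $9m_j/R$ of $\nu_0$ for almost every $\tilde a$, under either instance. Any two of these conditional laws are thus within $18m_j/R$ of each other.

The perturbation amounts to shifting one uniform variable $\zeta_{jl}$, $0\le l\le d$, by $\pm\eta$. The two vectors $\tilde a_j$ can therefore be coupled to agree except with probability $4\eta/\varepsilon$. The disturbance is at most
$$
\frac{4\eta}\varepsilon\cdot\frac{18m_j}R+\frac{2d\eta m_j}V\le\frac{289\,d\,\eta\,m_j}{\varepsilon^2V}.\qquad∎
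$$

A change of $v_j$ consists of one step of each kind. The theorem also applies to indivisible items of small value. Discarding the fractional items costs at most $d\max_im_i$ and cannot increase the disturbance. If every stake is at most $\varepsilon V^\star/d$, this gives a $(1-2\varepsilon)$-optimal $0/1$ allocation with the same disturbance bounds.

For the averaged rule we use the Brascamp–Lieb inequality [3], [4] in the following form. Let $U$ be convex and twice continuously differentiable on an open convex set, and consider the probability density proportional to $e^{-U}$. If a bounded, continuously differentiable $F$ and an integrable $H\ge0$ satisfy $(\partial_\xi F)^2\le H\,\partial_\xi^2U$ in every direction $\xi$, then $\operatorname{Var}F\le\mathbb EH$. The usual statement assumes a positive definite Hessian. This form follows by adding $\rho\|\cdot\|_2^2$ to $U$ and letting $\rho\downarrow0$.

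**Lemma 10 (Concentration of demand).** Suppose that $M\le e^hV^\star$. For all signs $s_i\in\{\pm1\}$, the function $F=\sum_is_im_i\varphi(t_i)$ satisfies
$$
\operatorname{Var}F\le\frac{16h}d\,(V^\star)^2.
$$

*Proof.* On $(y,q)\in(0,\infty)\times(0,\infty)^d$, define
$$
U(y,q)=yD(q/y)-(\lambda-d-1)\ln y.
$$
In the coordinates $y$ and $p=q/y$, the density $e^{-U}$ becomes $y^{\lambda-1}e^{-yD(p)}$. Hence $p$ has the law of Definition 6, and
$$
\mathbb E[1/y\mid p]=\frac{D}{\lambda-1}=\frac{\varepsilon D}{2d}.
$$

Regard $t_i=\langle q,a_i\rangle/y$ as a function of $(y,q)$. The second derivative of $y\Psi(t_i)$ in direction $\xi$ is $y|\varphi'(t_i)|(\partial_\xi t_i)^2$. The remaining terms of $U$ are convex. So $U$ is convex, and Cauchy–Schwarz gives
$$
(\partial_\xi F)^2\le\Big(\frac1y\sum_im_i|\varphi'(t_i)|\Big)\,\partial_\xi^2U.
$$
By the Brascamp–Lieb inequality, (5) and (6),
$$
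\operatorname{Var}F\le\frac\varepsilon{2d}\cdot\frac{\pi eh}\varepsilon\,\mathbb E\big[D\,(W+e^{-h}M)\big]\le\frac{5\pi e}3\cdot\frac hd\,(V^\star)^2.
$$
The constant $5\pi e/3$ is below $16$. ∎

**Theorem 11 (Global Lipschitz stability).** If $I$ has oversubscription at most $\kappa$, then for every $I'$,
$$
\|x^{\rm av}(I)-x^{\rm av}(I')\|_1\le\frac{17\sqrt{dh}}\varepsilon\operatorname{dist}(I,I').
$$
In particular, the choice $\kappa=\infty$ gives modulus $17d/\varepsilon$ on all instances.

*Proof.* If $\operatorname{dist}(I,I')\ge V^\star(I)/2$, then by Lemma 2 the left side is at most $V^\star(I)+V^\star(I')\le5\operatorname{dist}(I,I')$.

Otherwise, join $I$ to $I'$ by a path in three stages. First lower the stakes to $\min\{m_i,m_i'\}$. Then interpolate the logarithms of the nonzero costs linearly, replacing the costs of absent items outright. Finally raise the stakes to $m_i'$. Along this path $V^\star\ge V^\star(I)/2$ and $M\le(\kappa+\frac12)V^\star(I)$. Hence Lemma 10 applies throughout whenever $h<d$.

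Parametrise the path so that $\sum_i(|\dot m_i|+m_i\dot\eta_i)=1$, where $\dot\eta_i$ is the largest absolute rate of change of a logarithmic cost of item $i$. Its duration is $\operatorname{dist}(I,I')$. We have $|\dot t_i|\le\dot\eta_it_i$, and both $\Psi(t)$ and $t\varphi(t)$ are at most $1+\theta$. Hence $|\dot D|\le1+\theta$ at every $p$, and $g=\lambda\dot D/D$ satisfies
$$
|g|\le\frac{\lambda(1+\theta)}{V^\star}\le\frac{25\,d}{8\,\varepsilon V^\star}.
$$
These bounds and (5) justify differentiating under the integral:
$$
\dot x_i=\mathbb E\big[\dot m_i\varphi(t_i)+m_i\varphi'(t_i)\dot t_i\big]-\operatorname{Cov}\big(m_i\varphi(t_i),g\big).
$$
By (5), the absolute values of the first terms sum to at most $(1+\theta)\pi h/\varepsilon\le4\sqrt{dh}/\varepsilon$.

The absolute values of the covariances sum to $\operatorname{Cov}(F,g)$ for a suitable choice of signs in $F$. If $h=d$, we use $|F|\le W$ and (6):
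$$
\operatorname{Cov}(F,g)\le2\|g\|_\infty\,\mathbb EW\le\frac{25d}{4\varepsilon}.
$$
If $h<d$, we use Lemma 10:
$$
\operatorname{Cov}(F,g)\le\|g\|_\infty\sqrt{\operatorname{Var}F}\le\frac{25\sqrt{dh}}{2\varepsilon}.
$$
In both cases $\|\dot x\|_1\le17\sqrt{dh}/\varepsilon$. Integrating along the path completes the proof. ∎

We now turn to lower bounds. They place no restriction on sparsity or running time.

**Theorem 12 (Tightness of the modulus).** Let $d\ge2$ and $\kappa\in[3,\infty]$. Put $k=\lfloor d/2\rfloor$ and $h_0=\min\{k,\lfloor\log_2(\kappa-1)\rfloor\}$, and suppose that $\varepsilon\le\frac1{32}\sqrt{h_0/k}$. For every rule with loss $\varepsilon$, there are instances $I,I'$ of oversubscription at most $\kappa$ such that
$$
\|\mathbb Ex(I)-\mathbb Ex(I')\|_1\ge\frac{\sqrt{kh_0}}{192\,\varepsilon}\operatorname{dist}(I,I')>0.
$$
The two instances can be chosen to differ only in capacities, only in costs, or only in values.

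*Proof.* Put $r=\frac12\sqrt{h_0/k}$, $\gamma=16\varepsilon\le r$ and $\tau=\gamma/r\le1$. We use $2k$ budgets, indexed by $(l,s)$ with $1\le l\le k$ and $s=\pm1$.

For each $\sigma\in\{\pm1\}^k$ there is a *bulk item*. It has stake $2^{h_0-k}$ and cost $1+\tau s\sigma_l$ in budget $(l,s)$.

Each budget also has a *probe item*, which uses that budget alone. An active probe has stake $\gamma/k$ and cost $k$. An inactive probe has stake and cost
$$
(0,\ k),\qquad(\gamma/k,\ 4k),\qquad\text{or}\qquad(\gamma/(4k),\ 4k),
$$
according to whether we perturb capacities, costs or values. For $\mu\in\{\pm1\}^k$, let $I_\mu$ be the instance whose active probes are the $(l,\mu_l)$.

Write $Y=\sum_\sigma x_\sigma$ and $f_l=\sum_\sigma\sigma_lx_\sigma$. The bulk items use $Y+\tau sf_l$ of budget $(l,s)$.

*A good allocation.* Split the $k$ coordinates into $h_0$ blocks, each of size at least $k/(2h_0)$. Let $\Sigma_B$ be the sum of $\sigma_l$ over block $B$. The function $\prod_B(1+\operatorname{sgn}\Sigma_B)$ is a probability density with respect to the uniform measure, and it is bounded by $2^{h_0}$. By Khintchine's inequality, the mean of $\sum_l\sigma_l$ under this density is
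$$
\sum_B\mathbb E_{\rm unif}|\Sigma_B|\ge\sum_B\sqrt{|B|/2}\ge rk.
$$
Average the density over coordinate permutations, mix it with the uniform density, and reflect coordinates. For any $r'\in[0,r]$, this yields a density bounded by $2^{h_0}$ with mean $-r'\mu$.

Since $1-\gamma/2\ge\frac12$, the bulk items can therefore be allocated with $Y=1-\gamma/2$ and $f_l=-\mu_lr/2$. They then use $1-\gamma$ of budget $(l,\mu_l)$ and all of budget $(l,-\mu_l)$. Every active probe fits in full, so $V^\star(I_\mu)\ge1+\gamma/2$. As $M\le2^{h_0}+2\gamma\le\kappa$, the oversubscription is at most $\kappa$.

*Every good allocation follows $\mu$.* Add the constraints $(l,\mu_l)$ and $(l,-\mu_l)$ with weights $\frac34$ and $\frac14$, and average over $l$. Since active probes receive at most $\gamma/k$, every feasible $x$ satisfies
$$
\sum_ix_i\le1+\frac\gamma4-\frac\tau{2k}\sum_l\mu_lf_l.
$$
The expected value of the rule is at least $(1-\varepsilon)(1+8\varepsilon)\ge1+3\gamma/8$. Hence
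$$
-\frac1k\sum_l\mu_l\,\mathbb Ef_l(I_\mu)\ge\frac r4\qquad\text{for every }\mu.
$$
Averaging over $\mu$, we find $l$ and two sign vectors $\mu,\mu'$ differing only in coordinate $l$ with
$$
\big|\mathbb Ef_l(I_\mu)-\mathbb Ef_l(I_{\mu'})\big|\ge r/2.\tag{9}
$$
The expected allocations thus differ by at least $r/2$ in $\ell_1$. In each of the three versions, $0<\operatorname{dist}(I_\mu,I_{\mu'})\le3\gamma/k$. The quotient is at least $rk/(96\varepsilon)$, as claimed. ∎

**Theorem 13 (Tightness of the disturbance bounds).** Consider any rule with loss $\varepsilon$, and use the notation of Theorem 9.

1. If $d\ge2$ and $\varepsilon\le1/32$, the arrival of some item of stake $\Delta>0$ causes disturbance at least $\dfrac{d}{768\,\varepsilon}\cdot\dfrac\Delta V$.
2. If $\varepsilon\le1/4000$, some change of a single cost by a factor $e^\eta>1$ causes disturbance at least $\dfrac{d}{4500\,\varepsilon^2}\cdot\dfrac{\eta\,m_j}V>0$.

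*Proof.* For part 1, use the capacity version of the preceding construction with $\kappa=\infty$, so that $r=\frac12$. Feasibility implies $|f_l|\le Y\le1$. By (9), the laws of the bulk allocation on $I_\mu$ and $I_{\mu'}$ are at total variation distance at least $\frac18$. Both instances arise by one arrival from the instance in which neither probe $(l,\pm1)$ is present. One of these arrivals causes disturbance at least $\frac1{16}$. The claim follows from $\Delta=16\varepsilon/k$, $k\ge d/3$ and $V\ge1$.

For part 2, give each budget its own block of $N$ items, with $N$ large. All values and capacities are $1$, and every budget is $N/4$. Item $i$ has cost $w_i=1-\alpha s_i$ in the budget of its block and zero elsewhere, where $\alpha=4\varepsilon$ and $s_i=\pm1$. Let $\delta$ be the largest disturbance caused by flipping one sign.

Draw the signs independently, with mean $\beta_l\in[0,\frac1{20}]$ in block $l$. For a block, define
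$$
X=\sum_ix_i,\qquad T=\sum_is_ix_i,\qquad G=\frac N4-\sum_iw_ix_i\ge0.
$$
Then $\alpha T=X-N/4+G$ and $G\le N/4-(1-\alpha)X$. In particular $|T|\le X\le N/3$.

With probability $1-o(1)$, uniformly in $\beta$, a block has at least $N/3$ cheap items, and its optimum is then $N/(4(1-\alpha))$. Let $\bar{\mathbb E}$ average over the signs, the rule and a uniformly chosen block. For large $N$, the loss bound gives $\bar{\mathbb E}X\ge(1-\varepsilon)(1+\alpha)N/4$. Therefore
$$
\bar{\mathbb E}G\le\varepsilon N/2,\qquad\bar{\mathbb E}T\ge N/8.
$$
Put $G_0=8\varepsilon N$ and $\psi=e^{-G/G_0}$. Then $\bar{\mathbb E}[1-\psi]\le\frac1{16}$, so
$$
\bar{\mathbb E}[\psi T]\ge\frac N8-\frac N{48}=\frac{5N}{48}.\tag{10}
$$

Let $\Phi_l(\beta)\in[0,1]$ be the expectation of $\psi$ for block $l$. Differentiating the law of the signs gives
$$
\frac{\partial\Phi_l}{\partial\beta_l}=\sum_{i\in\text{block }l}\mathbb E\Big[\frac{s_i}{1+\beta_ls_i}\,\psi\Big].
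$$
In the $i$-th term, split
$$
\psi=e^{-(G+w_ix_i)/G_0}+\psi\,\big(1-e^{-w_ix_i/G_0}\big).
$$
Given the other signs, the first summand is a $[0,1]$-valued function of $x_{-i}$. Its contribution is half the difference between its means for $s_i=1$ and $s_i=-1$, and is thus at least $-\delta/2$.

For the second summand, $\beta_l\le\frac1{20}$ and $\alpha\le\frac1{1000}$ imply, for large $N$,
$$
\Big|\frac{s_i}{1+\beta_ls_i}\,G_0\big(1-e^{-w_ix_i/G_0}\big)-s_ix_i\Big|\le0.07\,x_i.
$$
Combining these estimates with (10), for every $\beta$ we obtain
$$
\frac1d\sum_l\frac{\partial\Phi_l}{\partial\beta_l}\ge\frac{5N/48-0.07N/3}{G_0}-\frac{N\delta}2\ge\frac1{100\,\varepsilon}-\frac{N\delta}2.
$$
Because $0\le\Phi_l\le1$, the average of the left side over $\beta\in[0,\frac1{20}]^d$ is at most $20\le1/(200\varepsilon)$. Hence $\delta\ge1/(100\varepsilon N)$.

A flip has $\eta=\ln\frac{1+\alpha}{1-\alpha}\le9\varepsilon$ and $m_j=1$, and every instance has $V^\star\ge dN/5$. This gives the stated bound. ∎

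## IV. Related Work

Classical sensitivity bounds for exact solutions of linear programs depend on condition measures of the matrix, such as Hoffman constants or subdeterminants [5], [6]. Chakraborty [1] seeks stability under cost perturbations without the density of smoothed solutions, and obtains a local modulus for one budget. The value-weighted distance on outputs comes from Kumabe and Yoshida [7]. For packing programs, Liu, Velegkas, Yoshida and Zhou [8] regularise the relaxation and obtain a modulus of order $\sqrt n/v_{\min}$ for a constant-factor fractional solution, under perturbations of values. Epasto et al. [9] study the trade-off between loss and smoothness for soft-max functions. For one budget, Kumabe and Yoshida [10] bound the number of items changed by a *randomly chosen* deletion. Their use of a random budget is the closest precedent for our sparse rule.

The disturbance is a total variation analogue of joint differential privacy. Jointly private packing algorithms [11], [12] also work through prices. They require every budget to be large compared with each item's demand, and their loss is additive. Theorem 9 has no such size assumption, and its loss is relative.

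Several techniques are borrowed. The change of variables in Lemma 8 follows the pattern of objective perturbation [13], here applied to barrier weights. The price distribution is a scale-free relative of the exponential mechanism [14], and its loss estimate parallels that of Kalai and Vempala [15]. The variance inequality derived within Lemma 10 is a dimensional Brascamp–Lieb inequality of the type proved by Nguyen [16]. The lower bounds use Assouad's averaging argument [17] and the differentiation in the bias familiar from fingerprinting arguments [18].

## V. Evaluation

Our evaluation is analytical. The table collects the worst-case orders for $d\ge2$, where $s=m_j/V$ is the share of the perturbed item and $c>0$ is an absolute constant. The upper bounds hold for all $\varepsilon\le\frac12$.

| Quantity | Order | Attained by | Lower bound holds for |
|---|---|---|---|
| Disturbance, arrival or departure | $ds/\varepsilon$ | sparse rule | $\varepsilon\le1/32$ |
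| Disturbance, one cost scaled by $e^{\pm\eta}$ | $ds\eta/\varepsilon^2$ | sparse rule | $\varepsilon\le1/4000$ |
| Modulus, all instances | $d/\varepsilon$ | averaged rule | $\varepsilon\le1/32$ |
| Modulus, oversubscription at most $\kappa$, $\kappa\ge3$ | $\sqrt{d\min\{d,\log\kappa\}}/\varepsilon$ | averaged rule | $\varepsilon\le c\sqrt{\min\{d,\log\kappa\}/d}$ |

For one budget and unit values, Theorem 11 gives
$$
\|z(w)-z(w')\|_1\le\frac{17}{\varepsilon w_{\min}}\|w-w'\|_1
$$
for all costs that are at least $w_{\min}$. The bound $K/w_{\min}$ of [1] depends on the group size $K$ and holds only within the separation margin.

In the packing programs of [8], every item fits on its own, so $\kappa\le n$. Under perturbations of values, Theorem 11 gives a $(1-\varepsilon)$-optimal fractional solution with
$$
\|z(v)-z(v')\|_1=\mathcal O\Big(\frac{\sqrt{d\min\{d,\log(2n)\}}}{\varepsilon\,v_{\min}}\Big)\|v-v'\|_1.
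$$
This improves on the factor $\sqrt n$ whenever $d\min\{d,\log(2n)\}=o(\varepsilon^2n)$.

## VI. Summary

Deterministic near-optimal rules cannot be both continuous and sparse. With randomisation, the sparsity of a basic solution is compatible with the optimal order of disturbance, under both arrivals and cost changes. Without randomisation, averaging over prices attains the optimal order of the Lipschitz modulus. Both optimality statements hold in the ranges listed in Section V.

The lower bounds allow arbitrarily many items, and Theorem 12 uses exponentially many in $d$. We have not determined the optimal modulus when $\log\kappa\ll d$ and $\varepsilon\gg\sqrt{(\log\kappa)/d}$. We also do not know whether a rule with at most $d$ fractional items can attain expected movement $\mathcal O(d/\varepsilon)\cdot\operatorname{dist}$ under cost changes, as the sparse rule does under changes of stake.
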